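\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Difference schemes for CH optimal control]
{A Short Convergence Proof for Difference Schemes in One-Dimensional Cahn-Hilliard Optimal Control at Nondegenerate Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65M06, 65M12, 49M41}
\keywords{Optimal control, Cahn-Hilliard equation, finite differences, maximum norm, nondegeneracy.}

\begin{abstract}
Garai and Mandal proposed three difference schemes for the optimality system of a distributed optimal control problem (OCP) for the Cahn-Hilliard (CH) equation. They stated that, in one space dimension, smooth solutions are approximated with maximum norm error $O(\delta_t+h^2)$. We show that this is false without a further hypothesis, and we give a short proof of a corrected statement. If the smooth solution is nondegenerate, in the sense that the linearized optimality system has trivial kernel, then on all fine meshes each scheme has exactly one solution nearby, and this solution satisfies the estimate. One argument covers the three schemes. It rests on a scalar recursion for cosine coefficients and needs no energy estimate, Gronwall inequality or global Lipschitz bound.
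\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Let $\Omega=(a,b)$, $Q=\Omega\times(0,T)$, $\epsilon,\lambda>0$ and $f(y)=y^3-y$. Given a target $\widehat y$, we study the optimal control problem (OCP)
\begin{equation}\label{OCP}
\min_{u\in L^2(Q)} J(y,u)=\frac12\int_Q (y-\widehat y)^2\,dx\,dt+\frac{\lambda}{2}\int_Q u^2\,dx\,dt,
\end{equation}
in which the state $y$ obeys the Cahn-Hilliard (CH) equation
\begin{equation}\label{state}
\begin{cases}
y_t+\epsilon^2\Delta^2y=\Delta f(y)+u & \text{in } Q,\\
\partial_\nu y=\partial_\nu\Delta y=0 & \text{on } \partial\Omega\times(0,T),\\
y(\cdot,0)=y_0.
\end{cases}
\end{equation}
The optimality system consists of \eqref{state}, the relation $u=p/\lambda$, and the adjoint equation
\begin{equation}\label{adjoint}
\begin{cases}
-p_t+\epsilon^2\Delta^2p=f'(y)\Delta p+\widehat y-y & \text{in } Q,\\
\partial_\nu p=\partial_\nu\Delta p=0 & \text{on } \partial\Omega\times(0,T),\\
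p(\cdot,T)=0.
\end{cases}
\end{equation}

The CH equation models phase separation in a binary mixture \cite{CH}. First and second order optimality conditions for its control are studied in \cite{HW,CS}. Garai and Mandal \cite{GM} discretized \eqref{state}-\eqref{adjoint} by three schemes $\textbf{S}1$, $\textbf{S}2$, $\textbf{S}3$, with time step $\delta_t$ and mesh size $h$. Their main result \cite[Theorems 3.2--3.4]{GM} states that, for smooth $(y,p)$ and small $\delta_t$, the discrete solution $(Y,P)$ satisfies
\begin{equation}\label{rate}
\max_{i,n}|Y_i^n-y(x_i,t_n)|+\max_{i,n}|P_i^n-p(x_i,t_n)|\le C(\delta_t+h^2).
\end{equation}

We do not prove this statement as printed, because it is false. Theorem \ref{counter} gives bounded discrete solutions that converge to no optimal pair. It also gives a $C^\infty$ solution of the optimality system for which no choice of discrete solutions satisfies \eqref{rate}. The argument in \cite{GM} breaks down in at least two places. Inequality (3.13) there omits the term $(f'(y)-f'(Y))\Delta_hp$. The backward recursion (3.16) is then summed over earlier, instead of later, time levels.

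We prove \eqref{rate} for every smooth \emph{nondegenerate} solution (Definition \ref{nd}) and the discrete solution near it, on all fine meshes. Nondegeneracy follows from the usual second order sufficient condition. The schemes, the norm and the rate are those of \cite{GM}, and no relation between $\delta_t$ and $h$ is imposed. Existence and local uniqueness of the discrete solution come out of the same proof. The simplification is due to one observation. In one dimension the fourth order term damps the $k$th cosine coefficient by a factor $k^{-4}$, so after two differentiations the coefficients are still summable. This gives maximum norm bounds and compactness together, and it replaces the $L^2$, $H^2$ and $H^1$ estimates carried out in \cite{GM} for each scheme.

We now indicate which ideas come from earlier work. The principle that a nondegenerate solution is approximated to the order of consistency by a scheme with stable linearization is classical; see Keller \cite{Keller} and Brezzi, Rappaz and Raviart \cite{BRR}. Deriving stability from compactness is the method of Anselone \cite{Anselone}. Diagonalization of the difference operator is also standard, and is used for the stochastic CH equation in \cite{HJS}. The closest result we know for a forward-backward system is that of Berry \cite{Berry}. It treats semidiscrete finite elements for mean field games by means of \cite{BRR} and discrete maximal $L^p$ regularity, under the analogous nondegeneracy condition of Briani and Cardaliaguet \cite{BC}. Error estimates for Allen-Cahn control under a second order condition are proved in \cite{CP}. Nonuniqueness for other nonlinear tracking problems is shown in \cite{Pighin,ChH}.

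Section \ref{Section2} fixes the notation and the schemes. Section \ref{Section3} contains the convergence proof. Section \ref{Section4} contains the counterexamples, on which that proof does not depend.

\section{Notation and Difference Schemes}\label{Section2}
From now on $\Delta$ is the Neumann Laplacian on $L^2(\Omega)$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(Q)$. Solutions are sought in
\[
W=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(\Delta^2)).
\]
We call a solution $(y,p)$ of the optimality system \emph{smooth} if $y,p\in C^6(\overline Q)$. Put
\[
Lz=z_t+\epsilon^2\Delta^2z-\Delta(f'(y)z),\qquad L^*r=-r_t+\epsilon^2\Delta^2r-f'(y)\Delta r .
\]
The linearized optimality system with sources $F,G$ is
\begin{equation}\label{lin}
Lz=r/\lambda+F,\qquad L^*r=(6y\Delta p-1)z+G,\qquad z(0)=r(T)=0.
\end{equation}

\begin{definition}\label{nd}
A smooth solution $(y,p)$ is \emph{nondegenerate} if \eqref{lin} with $F=G=0$ has only the solution $z=r=0$ in $W\times W$.
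\end{definition}

Let $\ell=b-a$, $h=\ell/(N-1)$ and $x_i=a+(i-1)h$ for $1\le i\le N$. Let $\delta_t=T/N_t$ and $t_n=n\delta_t$. For a grid function $v=(v_i^n)$ set
\[
(v^+)^n=v^{n+1},\qquad D_tv=\frac{v^+-v}{\delta_t},\qquad \Delta_hv_i=\frac{v_{i+1}-2v_i+v_{i-1}}{h^2}.
\]
The boundary rows are not written out in \cite{GM}. We use the standard second order closure, in which every grid function is reflected evenly: $v_0=v_2$ and $v_{N+1}=v_{N-1}$. Continuous functions are identified with their values on the grid.

The three schemes have the common form
\begin{equation}\label{scheme}
\begin{aligned}
D_tY+\epsilon^2\Delta_h^2Y^+&=\Delta_hg(Y^+,Y)+P/\lambda, & Y^0&=y_0,\\
-D_tP+\epsilon^2\Delta_h^2P&=f'(Y)\Delta_hP+\widehat y^{\,+}-Y^+, & P^{N_t}&=0,
\end{aligned}
\end{equation}
for $0\le n<N_t$, where
\[
g(s,\sigma)=s^3-s\ \ (\textbf{S}1),\qquad \sigma^2s-\sigma\ \ (\textbf{S}2),\qquad \sigma^3-3\sigma+2s\ \ (\textbf{S}3).
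\]
We use only that $g$ is a polynomial with $g(s,s)=f(s)$.

Let $(v,w)_h$ be the trapezoidal rule for $\int_\Omega vw\,dx$, and put
\[
\|v\|_\infty=\max_{i,n}|v_i^n|,\qquad \|v\|_*=\max_n\,(|v^n|,1)_h\le\ell\|v\|_\infty .
\]
The functions $\phi_k(x)=\cos(k\pi(x-a)/\ell)$, $0\le k\le N-1$, form an orthogonal basis for $(\cdot,\cdot)_h$. We have $(\phi_k,\phi_k)_h=\ell$ for $k=0,N-1$ and $(\phi_k,\phi_k)_h=\ell/2$ otherwise. Moreover
\begin{equation}\label{eig}
-\Delta_h\phi_k=\mu_k\phi_k,\qquad \mu_k=\frac4{h^2}\sin^2\frac{k\pi h}{2\ell}\ge\frac{4k^2}{\ell^2}.
\end{equation}

We denote by $v=R_hF$ and $w=R_h^*F$ the solutions of
\[
D_tv+\epsilon^2\Delta_h^2v^+=F,\quad v^0=0,\qquad\qquad -D_tw+\epsilon^2\Delta_h^2w=F,\quad w^{N_t}=0 .
\]
Likewise $RF$ solves $v_t+\epsilon^2\Delta^2v=F$, $v(0)=0$, and $R^*F$ solves $-w_t+\epsilon^2\Delta^2w=F$, $w(T)=0$. Expansion in cosines shows that $R$ and $R^*$ map $L^2(Q)$ boundedly into $W$, that $R_h$ commutes with $\Delta_h$, and that $R$ commutes with $\Delta$ on $L^2(0,T;D(\Delta))$.

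Sequences of meshes always satisfy $\delta_t,h\to0$. Along such a sequence, $v\to\bar v$ means that $\bar v\in C(\overline Q)$ and $\|v-\bar v\|_\infty\to0$; in that case $v^+\to\bar v$ too. Constants $C$ do not depend on the mesh.

\section{Convergence of the Schemes}\label{Section3}
We begin with the estimate on which everything rests.

\begin{lemma}[Smoothing]\label{smooth}
Let $v=R_hF$.
\begin{enumerate}
\item[(a)] $\|v\|_\infty+\|\Delta_hv\|_\infty\le C\|F\|_*$.
\item[(b)] If $\|F\|_*$ is bounded along a sequence of meshes, then along a subsequence $v\to\bar v$ and $\Delta_hv\to\Delta\bar v$ for some $\bar v$.
\item[(c)] If $\|F-\bar F\|_*\to0$ with $\bar F\in C(\overline Q)$, then $v\to R\bar F$ and $\Delta_hv\to\Delta R\bar F$.
\end{enumerate}
The same holds for $R_h^*$ and $R^*$.
\end{lemma}

\begin{proof}
The coefficients $\widetilde v_k^{\,n}=(v^n,\phi_k)_h$ and $\widetilde F_k^n=(F^n,\phi_k)_h$ satisfy
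\begin{equation}\label{rec}
(1+\delta_t\epsilon^2\mu_k^2)\,\widetilde v_k^{\,n+1}=\widetilde v_k^{\,n}+\delta_t\widetilde F_k^n,\qquad \widetilde v_k^{\,0}=0,\qquad |\widetilde F_k^n|\le\|F\|_* .
\end{equation}
Induction on $n$ gives $\epsilon^2\mu_k^2|\widetilde v_k^{\,n}|\le\|F\|_*$ and $|\widetilde v_0^{\,n}|\le t_n\|F\|_*$. By \eqref{eig} and \eqref{rec} it follows that
\begin{equation}\label{modes}
(1+\mu_k)|\widetilde v_k^{\,n}|\le\frac{C\|F\|_*}{1+k^2},\qquad |D_t\widetilde v_k^{\,n}|\le2\|F\|_* .
\end{equation}
Summing the first bound over $k$ proves (a).

By the second bound, each coefficient, interpolated linearly in $t$, is uniformly Lipschitz. The Arzel\`a-Ascoli theorem and a diagonal argument give a subsequence along which every coefficient converges uniformly on $[0,T]$. By the first bound, the cosine sums of $v$ and $\Delta_hv$ have uniformly small tails. Since $\mu_k\to(k\pi/\ell)^2$, this proves (b).

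For (c), sum \eqref{rec} over $n$ and pass to the limit in the Riemann sums. The coefficients of any limit $\bar v$ satisfy $\bar v_k(t)=\int_0^t(\bar F_k-\epsilon^2(k\pi/\ell)^4\bar v_k)\,ds$, so $\bar v=R\bar F$. Reversing time gives the assertions for $R_h^*$.
\end{proof}

Let $(y,p)$ be a smooth solution. Its truncation errors are
\begin{equation}\label{FG}
\begin{aligned}
F&=\Delta_hg(y^+,y)+p/\lambda-D_ty-\epsilon^2\Delta_h^2y^+,\\
G&=f'(y)\Delta_hp+\widehat y^{\,+}-y^++D_tp-\epsilon^2\Delta_h^2p .
\end{aligned}
\end{equation}

\begin{lemma}[Consistency]\label{cons}
The functions \eqref{FG} satisfy $\|F\|_*+\|G\|_*\le C(\delta_t+h^2)$.
\end{lemma}

\begin{proof}
By the boundary conditions, the even extensions of $y$, $p$ and $g(y^+,y)$ have Lipschitz fourth derivatives in $x$. So replacing $\Delta_h$ by $\Delta$ costs $O(h^2)$ at every node. Replacing $\Delta_h^2$ by $\Delta^2$ costs $O(h^2)$, except at the four nodes whose stencil leaves $[a,b]$. There it costs $O(h)$, and these nodes have total weight $O(h)$. The time differences and shifts cost $O(\delta_t)$; note that $\widehat y\in C^2(\overline Q)$ by \eqref{adjoint}.
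\end{proof}

Put $e=Y-y$ and $q=P-p$. Then \eqref{scheme} is equivalent to
\begin{equation}\label{err}
\begin{aligned}
e&=\Delta_hR_h(\alpha e^++\beta e)+R_h(q/\lambda+F),\\
q&=R_h^*(\gamma\Delta_hq+\kappa e-e^++G),
\end{aligned}
\end{equation}
with coefficients $c=(\alpha,\beta,\gamma,\kappa)$ equal to $c[e]$. Here, for any grid function $w$, we define $c[w]$ by
\begin{equation}\label{coef}
\begin{gathered}
(\alpha,\beta)=\int_0^1\nabla g(y^++\theta w^+,y+\theta w)\,d\theta,\\
\gamma=f'(y+w),\qquad \kappa=3(2y+w)\Delta_hp .
\end{gathered}
\end{equation}
Let $\bar c=(\bar\alpha,\bar\beta,f'(y),6y\Delta p)$, where $(\bar\alpha,\bar\beta)=\nabla g(y,y)$. Then $\bar\alpha+\bar\beta=f'(y)$, and
\begin{equation}\label{close}
\|c[w]-\bar c\|_\infty\le C(\|w\|_\infty+\delta_t+h^2)\qquad\text{if }\|w\|_\infty\le1 .
\end{equation}
In the next lemma \eqref{err} is regarded as a linear system with arbitrary $c$, $F$ and $G$.

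\begin{lemma}[Stability]\label{stab}
Let $(y,p)$ be smooth and nondegenerate. There are $\eta,C>0$ such that, if $\delta_t$, $h$ and $\|c-\bar c\|_\infty$ are at most $\eta$, every solution of \eqref{err} satisfies
\[
\|e\|_\infty+\|q\|_\infty+\|\Delta_hq\|_\infty\le C(\|F\|_*+\|G\|_*).
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of meshes and of solutions for which $c\to\bar c$, $\|F\|_*+\|G\|_*\to0$, and the left side equals $1$. By Lemma \ref{smooth}(b) we may assume that $e\to z$, $q\to r$ and $\Delta_hq\to\Delta r$. Thus $(z,r)\ne(0,0)$. By Lemma \ref{smooth}(c),
\[
z=\Delta R(f'(y)z)+R(r/\lambda),\qquad r=R^*\big(f'(y)\Delta r+(6y\Delta p-1)z\big).
\]
Hence $r\in W$ and $z\in L^2(0,T;D(\Delta))$. Since $\partial_\nu y=0$, the latter space also contains $f'(y)z$. Therefore $z=R(\Delta(f'(y)z)+r/\lambda)\in W$. So $(z,r)$ solves \eqref{lin} with $F=G=0$, which contradicts nondegeneracy.
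\end{proof}

\begin{theorem}[Convergence of the schemes $\textbf{S}1$, $\textbf{S}2$, $\textbf{S}3$]\label{main}
Let $(y,p)$ be a smooth nondegenerate solution of the optimality system. There are $\rho,h_0,C>0$ such that, for $\delta_t,h\le h_0$, each scheme has exactly one solution $(Y,P)$ with $\|Y-y\|_\infty\le\rho$, and
\begin{equation}\label{mainest}
\|Y-y\|_\infty+\|P-p\|_\infty+\|\Delta_h(P-p)\|_\infty\le C(\delta_t+h^2).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{close} we can choose $\rho$ and $h_0$ so that Lemma \ref{stab} applies to $c[w]$ whenever $\|w\|_\infty\le\rho$. Consider \eqref{err} with these coefficients and the sources \eqref{FG}. It is a square linear system, and it is injective by Lemma \ref{stab}. So it has a unique solution $(e,q)$, which depends continuously on $w$. By Lemmas \ref{cons} and \ref{stab},
\[
\|e\|_\infty+\|q\|_\infty+\|\Delta_hq\|_\infty\le C(\delta_t+h^2).
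\]
After decreasing $h_0$, the map $w\mapsto e$ sends the ball $\|w\|_\infty\le\rho$ into itself. By Brouwer's theorem it has a fixed point. The fixed points correspond exactly to the solutions of \eqref{scheme} with $\|Y-y\|_\infty\le\rho$. Hence such solutions exist, and all of them satisfy \eqref{mainest}.

The difference of two such solutions solves \eqref{err} with $F=G=0$. Its coefficients are given by \eqref{coef}, with one of the solutions in place of $(y,p)$ and the difference of the states in place of $w$. By \eqref{mainest} they lie within $C(\delta_t+h^2)$ of $\bar c$. For small $h_0$, Lemma \ref{stab} shows that the difference is zero.
\end{proof}

This completes the convergence proof. We next relate it to the setting of \cite{GM}, where uniqueness for the continuous problem is taken for granted and $f'$ is assumed bounded. Since $f$ is cubic, we read the latter as a bound on the states. Under these two premises there is no need to select a discrete solution.

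\begin{lemma}[Bound for the adjoint error]\label{adj}
Let $M>0$. On all sufficiently fine meshes, every solution of \eqref{err} with $\|c\|_\infty\le M$ and arbitrary $F,G$ satisfies
\[
\|q\|_\infty+\|\Delta_hq\|_\infty\le C_M(\|e\|_\infty+\|F\|_*+\|G\|_*).
\]
\end{lemma}

\begin{proof}
Otherwise, along some sequence, the left side equals $1$ and the bracket tends to $0$. By Lemma \ref{smooth} we may assume $q\to r$ and $\Delta_hq\to\Delta r$, so $r\ne0$. But the first equation of \eqref{err} gives $Rr=0$, and hence $r=0$.
\end{proof}

\begin{corollary}[Bounded discrete solutions]\label{all}
Suppose that the optimality system has only one solution $(y,p)$ in $W\times W$, and that it is smooth. Let $M>0$. Along any sequence of meshes, discrete solutions with $\|Y\|_\infty\le M$ converge uniformly to $(y,p)$. If $(y,p)$ is also nondegenerate, all of them satisfy \eqref{rate} for sufficiently small $\delta_t$ and every $h$.
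\end{corollary}

\begin{proof}
Both $e$ and $c[e]$ are bounded. By Lemmas \ref{adj} and \ref{smooth}, every subsequence has a further subsequence with $e\to z$, $q\to r$ and $\Delta_hq\to\Delta r$, where
\begin{align*}
z&=\Delta R\big(f(y+z)-f(y)\big)+R(r/\lambda),\\
r&=R^*\big(f'(y+z)\Delta(p+r)-f'(y)\Delta p-z\big).
\end{align*}
Thus $r\in W$ and $z\in C(\overline Q)\cap L^2(0,T;D(\Delta))$. Integration by parts gives $\|z_x^2\|\le3\max|z|\,\|z_{xx}\|$, so $f(y+z)\in L^2(0,T;D(\Delta))$, and $z\in W$ as before. Then $(y+z,p+r)$ solves the optimality system, so $z=r=0$.

In the nondegenerate case it follows that $\|Y-y\|_\infty\le\rho$ when $\delta_t,h\le h_1$, for some $h_1\le h_0$, and Theorem \ref{main} applies. For $h>h_1$ the operator $\Delta_h$ is uniformly bounded, so the second equation of \eqref{scheme} bounds $P$ when $\delta_t$ is small. Then \eqref{rate} holds with a larger $C$.
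\end{proof}

\begin{remark}[Checking nondegeneracy]\label{check}
If $(z,r)$ solves \eqref{lin} with $F=G=0$, the identity $(Lz,r)=(z,L^*r)$ gives
\[
\lambda\|Lz\|^2+\big((1-6y\Delta p)z,z\big)=0 .
\]
The left side is the second variation of the cost in the control direction $Lz$. So the second order sufficient condition implies nondegeneracy. For an explicit test, let $K=\max_{\overline Q}|f'(y)|$. Multiplying $Lz$ by $z$ and integrating gives
\[
\|z\|^2\le\tfrac12T^2\exp\big(K^2T/(2\epsilon^2)\big)\,\|Lz\|^2\qquad\text{if } z\in W,\ z(0)=0 .
\]
Hence $(y,p)$ is nondegenerate if $T^2\exp(K^2T/(2\epsilon^2))\max_{\overline Q}(6y\Delta p-1)<2\lambda$. In particular, this holds for any $T$, $\epsilon$ and $\lambda$ when $6y\Delta p\le1$.
\end{remark}

\begin{remark}
The variant in \cite[Remark 3.7]{GM} has $f'(Y^+)$ in the adjoint equation. This replaces $\kappa e$ by $\kappa e^+$ and shifts $y$ and $w$ in $\gamma$ and $\kappa$. The proofs above are unchanged.
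\end{remark}

\section{Counterexamples}\label{Section4}
We show that neither the selection of the discrete solution nor nondegeneracy can simply be dropped from Theorem \ref{main}. By an optimal pair we mean $(y,\lambda u)$, where $(y,u)$ is a global minimizer of \eqref{OCP}.

\begin{theorem}[Failure of the unconditional estimate]\label{counter}
Let $\Omega$, $T$ and $\epsilon$ be arbitrary, and let $y_0=0$. Each of the following holds for some $\lambda>0$ and $\widehat y\in C^\infty(\overline Q)$, simultaneously for the three schemes.
\begin{enumerate}
\item[(a)] Optimal pairs exist and are $C^\infty$, but on all fine meshes there are discrete solutions that converge uniformly to a pair which is not optimal.
\item[(b)] The optimality system has a $C^\infty$ solution $(y,p)$ such that no sequence of discrete solutions with $\delta_t\to0$ and $h^2/\delta_t\to0$ satisfies \eqref{rate}, whatever the constant $C$.
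\end{enumerate}
\end{theorem}

We choose the solution first and the data afterwards. Let $\mathcal Y$ be the space of $C^\infty$ functions on $\mathbb R\times[0,T]$ that are even about $x=a$ and $x=b$ and vanish for $t$ near $0$ and $T$. For $y\in\mathcal Y$ and $\lambda>0$ put
\begin{equation}\label{data}
u=y_t+\epsilon^2\Delta^2y-\Delta f(y),\qquad p=\lambda u,\qquad \widehat y=y+L^*p .
\end{equation}
These functions lie in $\mathcal Y$, and $(y,p)$ solves the optimality system with $y_0=0$.

Let $W_0=\{z\in W:z(0)=0\}$. This space embeds compactly in $C(\overline Q)$ and in $L^2(0,T;H^2(\Omega))$. The operator $L:W_0\to L^2(Q)$ is a compact perturbation of $R^{-1}$ and is injective by Remark \ref{check}, so it is an isomorphism. Hence the symmetric form
\[
B_y(z,\zeta)=(Lz,L\zeta)-6(y\Delta u,z\zeta),\qquad z,\zeta\in W_0,
\]
has, relative to $L^2(Q)$, a discrete spectrum that is bounded below, with finite multiplicities. Let $\Lambda(y)$ be its least eigenvalue and $Z(y)$ the corresponding eigenspace. Neither depends on $\lambda$. If $(z,r)$ solves \eqref{lin}, then testing the second equation with $\zeta$ and substituting $r=\lambda(Lz-F)$ gives
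\begin{equation}\label{weak}
B_y(z,\zeta)+\lambda^{-1}(z,\zeta)=(F,L\zeta)+\lambda^{-1}(G,\zeta)\qquad\text{for all }\zeta\in W_0 .
\end{equation}

\begin{lemma}[A negative eigenvalue]\label{neg}
There is $y\in\mathcal Y$ with $\Lambda(y)<0$.
\end{lemma}

\begin{proof}
Take $0\ne\chi\in C_c^\infty(0,T)$ and
\[
y=\omega^{-1/3}\chi(t)\big(\cos\omega t+\phi_1(x)\sin\omega t\big),\qquad z=t\,(1-\phi_1(x)).
\]
As $\omega\to\infty$, $\|Lz\|$ stays bounded, and $\Delta u=-(\pi/\ell)^2\omega^{2/3}\chi\phi_1\cos\omega t+O(\omega^{-1/3})$. So $\omega^{-1/3}y\Delta u$ converges weakly to $-\frac12(\pi/\ell)^2\chi^2\phi_1$. Since $\int_\Omega\phi_1(1-\phi_1)^2dx=-\ell$, we get $B_y(z,z)\to-\infty$.
\end{proof}

\subsection{Convergence to a saddle point}
\begin{proof}[Proof of Theorem \ref{counter}(a)]
Take $y$ from Lemma \ref{neg}. Choose $\lambda$ so that $-1/\lambda$ lies in $(\Lambda(y),0)$ and is not an eigenvalue of $B_y$. By \eqref{weak}, the pair $(y,p)$ in \eqref{data} is nondegenerate. Theorem \ref{main} gives discrete solutions converging to it.

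Let $\zeta\in Z(y)$ with $\|\zeta\|=1$. The state $y+s\zeta$ belongs to the control $u+sL\zeta-\Delta(3s^2y\zeta^2+s^3\zeta^3)$, and its cost is
\[
J(y,u)+\tfrac12s^2\big(1+\lambda\Lambda(y)\big)+O(s^3).
\]
Since $1+\lambda\Lambda(y)<0$, the pair $(y,p)$ is not optimal.

Existence and smoothness of optimal pairs follow in the usual way. Testing \eqref{state} with the state $v$ bounds $v$ in $L^\infty(0,T;L^2)$ in terms of the control. The interpolation inequality $\|\Delta v^3\|_{L^2(\Omega)}\le C\|v\|_{L^2(\Omega)}^{9/4}\|v\|_{H^4(\Omega)}^{3/4}$ and the boundedness of $R$ then bound $v$ in $W_0$. So the direct method yields a minimizer, and every minimizer satisfies the optimality system. After even reflection this system is periodic in $x$, with smooth data. If both unknowns lie in $L^\infty(0,T;H^s)\cap L^2(0,T;H^{s+2})$ with $s\ge2$, the right sides of \eqref{state} and \eqref{adjoint} lie in $L^2(0,T;H^s)$, and $s$ can be raised by $2$. Starting from $s=2$ we obtain smoothness in $x$, and the equations give smoothness in $t$.
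\end{proof}

\subsection{Loss of the rate at a degenerate solution}
\begin{proof}[Proof of Theorem \ref{counter}(b)]
We first show that \eqref{rate} forces the leading truncation error to annihilate $Z(y)$. We then perturb $y$ so that it does not.

\emph{Step 1: a necessary condition.} Let $y\in\mathcal Y$ with $\Lambda(y)<0$, and take $\lambda=-1/\Lambda(y)$ in \eqref{data}. Expand $F$ in \eqref{FG} about $t_{n+1}$ and $G$ about $t_n$. If $h^2/\delta_t\to0$, then
\[
\frac F{\delta_t}\to F_1=\tfrac12y_{tt}-u_t-\Delta(\bar\beta y_t),\qquad
\frac G{\delta_t}\to G_1=\lambda\big(\tfrac12u_{tt}+(L^*u)_t\big).
\]
Suppose that \eqref{rate} holds along such a sequence. Then $e/\delta_t$ is bounded and $c[e]\to\bar c$. Lemma \ref{adj} bounds $q/\delta_t$ and $\Delta_hq/\delta_t$. Divide \eqref{err} by $\delta_t$ and pass to the limit as in Lemma \ref{stab}. This gives a solution of \eqref{lin} with sources $F_1,G_1$. The left side of \eqref{weak} vanishes for $\zeta\in Z(y)$, so
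\begin{equation}\label{nec}
\Gamma_y(\zeta):=(F_1,L\zeta)+\lambda^{-1}(G_1,\zeta)=0\qquad\text{for all }\zeta\in Z(y).
\end{equation}

We rewrite $\Gamma_y$. Put $A=L-\partial_t$ and $A^*=L^*+\partial_t$. Differentiation in $t$ gives $u_t=y_{tt}+Ay_t$ and $(A^*u)_t=A^*u_t-6yy_t\Delta u$. Hence
\[
F_1=-\tfrac12u_t-\tfrac12Ay_t-\Delta(\bar\beta y_t),\qquad
\lambda^{-1}G_1=\tfrac12L^*u_t+\tfrac12(A^*u)_t-3yy_t\Delta u .
\]
Since $(L^*u_t,\zeta)=(u_t,L\zeta)$, the first terms cancel in $\Gamma_y$, and
\begin{equation}\label{Gamma}
\Gamma_y(\zeta)=-\big(\tfrac12Ay_t+\Delta(\bar\beta y_t),L\zeta\big)-\tfrac12(A^*u,\zeta_t)-3(yy_t\Delta u,\zeta).
\end{equation}

\emph{Step 2: a perturbation.} Among all $y\in\mathcal Y$ with $\Lambda(y)<0$, fix one for which $m=\dim Z(y)$ is smallest. For $\psi\in\mathcal Y$ let $y_\omega=y+\omega^{-1}\psi\sin\omega t$, and let $u_\omega$ and $L_\omega$ be the associated control and operator. As $\omega\to\infty$,
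\begin{equation}\label{osc}
\begin{gathered}
y_\omega=y+O(\omega^{-1}),\qquad \partial_ty_\omega=y_t+\psi\cos\omega t+O(\omega^{-1}),\\
u_\omega=u+\psi\cos\omega t+O(\omega^{-1}),
\end{gathered}
\end{equation}
uniformly, and the same holds for all derivatives in $x$. So $L_\omega\to L$ in operator norm, and $y_\omega\Delta u_\omega\to y\Delta u$ weakly-$*$ in $L^\infty(Q)$. Testing with an element of $Z(y)$ gives $\limsup\Lambda(y_\omega)\le\Lambda(y)<0$. Thus $\dim Z(y_\omega)\ge m$ for large $\omega$.

Choose $m$ elements of $Z(y_\omega)$ that are orthonormal in $L^2(Q)$. They are bounded in $W_0$, so along a subsequence they converge weakly in $W_0$ and strongly in $L^2(Q)$. By lower semicontinuity each limit $\zeta$ satisfies
\[
\Lambda(y)\le B_y(\zeta,\zeta)\le\liminf\Lambda(y_\omega)\le\limsup\Lambda(y_\omega)\le\Lambda(y).
\]
So the limits form a basis of $Z(y)$. Equality also shows that the norms $\|L\,\cdot\,\|$ converge, so the convergence is strong in $W_0$. Therefore every $\zeta\in Z(y)$ is, along this subsequence, a limit in $W_0$ of elements $\zeta_\omega\in Z(y_\omega)$. By \eqref{Gamma}, \eqref{osc} and the Riemann-Lebesgue lemma,
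\begin{equation}\label{limit}
\Gamma_{y_\omega}(\zeta_\omega)\to\Gamma_y(\zeta)-\tfrac32(y\zeta,\psi\Delta\psi).
\end{equation}

\emph{Step 3: the choice of $\psi$.} Fix $0\ne\zeta\in Z(y)$. The continuous function $y\zeta$ is not identically zero, because $B_y(\zeta,\zeta)<0$. Choose $\chi\in C_c^\infty(Q)$ with $(y\zeta,\chi^2)\ne0$, extend it evenly, and put $\psi=\chi\phi_k$. As $k\to\infty$,
\[
(y\zeta,\psi\Delta\psi)=-\tfrac12(k\pi/\ell)^2\big((y\zeta,\chi^2)+o(1)\big).
\]
Fix $k$ so large that the limit in \eqref{limit} is nonzero for all three choices of $g$. Then, for some large $\omega$, the function $y_\omega$ has $\Lambda(y_\omega)<0$ and violates \eqref{nec} for all three schemes. Step 1, applied to $y_\omega$, completes the proof.
\end{proof}

\section{Conclusions}
In one space dimension, near any smooth nondegenerate solution of the optimality system and on all fine meshes, each scheme of \cite{GM} has a unique solution, with maximum norm error $O(\delta_t+h^2)$. The proof consists of the recursion \eqref{rec}, a Taylor expansion, a compactness argument and Brouwer's theorem. Smoothness alone does not imply the estimate. We do not claim that the degenerate solution in Theorem \ref{counter}(b) is a minimizer. We leave open whether the rate can fail for every choice of discrete solutions at a degenerate global minimizer.

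\end{document}
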